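\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{Maximin Share Guarantees at Every Rank for Divisible Goods\\ under Non-Linear Valuations Subadditive across Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents who divide homogeneous divisible goods, and whose values are non-decreasing, possibly non-linear, functions of the amounts they receive.
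For valuations that are additive across goods, Aziz, He, Lu and Zhou showed that every agent can be given $\frac{1}{2n-1}$ of her maximin share (MMS), and that no ratio above $\frac1n$ can be guaranteed.
We assume only that valuations are \emph{subadditive} across goods and, as they do, that maximin shares are attained.
We prove that a single allocation gives every agent at least $\frac1n$ of her MMS and, for all $k$ simultaneously, has $k$-th smallest ratio of value to MMS at least $\frac{ck}{n}$.
Here $c>0$ is a very small absolute constant.
Thus the optimal worst-case ratio is compatible with giving all but $\varepsilon n$ agents an $\Omega(\varepsilon)$ fraction of their shares.
The bound $\frac{ck}{n}$ is optimal up to the constant for every $k$, even for additive threshold valuations.
Our results concern existence, and we make no claim about running time.
\end{abstract}

\section{Introduction}

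Many resources can be cut arbitrarily finely, yet are not valued in proportion to the amount received.
Memory is useless to a job until the job fits, and part of a hall is useless to a group until it holds all of the guests.
Aziz, He, Lu and Zhou~\cite{AHLZ} studied such resources using the \emph{maximin share (MMS)} of Budish~\cite{Budish}, the value an agent secures by forming $n$ bundles and keeping the worst.
For valuations that are non-decreasing in each good and additive across goods, their main theorem gives a $\frac{1}{2n-1}$-MMS allocation.
They also proved an upper bound of $\frac1n$.
For threshold valuations, they matched this bound when $n\le3$ and conjectured that it can always be matched.

Even a tight ratio in that model would leave two matters open.
\begin{itemize}
\item \textbf{Substitutes.} A job that fits on one machine may gain little from space on a second. Additivity excludes this, and relaxing it is proposed as a research direction in~\cite{AHLZ}.
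\item \textbf{The other agents.} The ratio $\frac1n$ tends to zero, and it allows everybody to do badly. The instance behind the upper bound forces only \emph{one} agent to do badly.
\end{itemize}

\emph{What can be guaranteed without additivity, and how many agents must be left with a small fraction of their maximin share?}

\subsection{Our Contributions}

We answer both questions for non-decreasing valuations that are \emph{subadditive across goods}.
This class contains the valuations of~\cite{AHLZ}, and it still allows any non-decreasing dependence on the amount of each good.
For an allocation $A$, let $\rho_1(A)\le\dots\le\rho_n(A)$ be the agents' ratios of value to MMS, in sorted order.
Our main result, Theorem~\ref{thm:main}, is that every instance in this class whose maximin shares are attained has an allocation with
\[
\rho_k(A)\ \ge\ \frac{\max\{1,\,ck\}}{n}\qquad\text{for all } k=1,\dots,n,
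\]
where $c>0$ is an absolute constant.

In Section~\ref{sec:worst}, we show that no guarantee above $\frac{2k-1}{n}$ is possible at rank $k$.
We then give a short proof of the guarantee $\frac1n$ at rank one.
Hence, for every $n$, the optimal worst-case ratio is exactly $\frac1n$ for every class between additive and subadditive across goods.
The statement conjectured in~\cite{AHLZ} is a special case.

In Section~\ref{sec:ranks}, we obtain the guarantee at all ranks at once, with no loss at rank one.
Our constant is tiny ($c=2^{-159}$) and has not been optimized.
The content of this part is the order of growth $\Theta(k/n)$, which has no logarithmic loss and does not depend on the number of goods.

\subsection{Related Work}

The closest work is~\cite{AHLZ}.
We take from it the treatment of large goods, the idea of separating pieces larger than one half from the others, and the instance behind the upper bound.
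Caragiannis et al.~\cite{CGPS} studied envy-free lotteries for non-linear valuations that are additive across goods.
Constant MMS ratios are known under \emph{subjective divisibility}, the special case in which an agent regards each good as either linear or indivisible~\cite{BLL,BDLW,FeigeLone}.

For indivisible goods with subadditive valuations, Neogi, Pashkovich and Swamy~\cite{NPS} and Feige and Fine~\cite{FF} recently obtained the ratios $\frac19$ and $\frac18$, respectively.
The upper bound of $\frac1n$ shows that such results cannot extend to our setting.
For indivisible goods with additive valuations, guarantees for a fraction of the agents appear in~\cite{HS,EG}, and Akrami et al.~\cite{AGST} let the guarantee depend on a priority rank.
Their ranks are prescribed, whereas ours are determined by the allocation.

Our proofs use several known ideas.
Lemma~\ref{lem:divider} is a lone-divider step based on an envy-free matching~\cite{AS}.
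Dividing each good equally among its users is a congestion problem~\cite{Milchtaich}, and the counting in Lemma~\ref{lem:recycle} is that of the top-$n$ guarantee of Bogomolnaia and Moulin~\cite{BM}.
We also use deferred acceptance and its monotonicity~\cite{GS,HM}, trading cycles~\cite{SS74}, the grouping of pieces by size~\cite{ST}, and negative dependence for balls in bins~\cite{DR}.
Serving a constant fraction of subadditive agents in each of several rounds has been used for indivisible goods~\cite{SS24}.
Apart from Hall's theorem and the minimax theorem, the only result we use without proof is Feige's rounding theorem~\cite{Feige09}, stated as Theorem~\ref{thm:feige}.

\section{Preliminaries}

Let $N=[n]=\{1,\dots,n\}$ be the agents and $M=\{g_1,\dots,g_m\}$ the goods, with one unit of each good available.
A \emph{bundle} is a vector $\bx\in[0,1]^M$, and vectors are compared coordinatewise.
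For $S\subseteq M$, the bundle $\bx|_S$ agrees with $\bx$ on $S$ and is zero elsewhere.
The bundle $p\cdot S$ contains an amount $p$ of each good in $S$ and nothing else.
We write $p\cdot g$ when $S=\{g\}$, and omit $p$ when $p=1$.

An \emph{allocation}, or \emph{$n$-partition}, is a list of $n$ bundles whose sum is the all-ones vector $\one$.
Each agent $i$ has a valuation $v_i\colon[0,1]^M\to\mathbb R_{\ge0}$ with $v_i(\mathbf 0)=0$.
Valuations are always non-decreasing, so leftovers can be handed out arbitrarily.

\begin{definition}
A valuation $v$ is \emph{subadditive across goods} if $v(\bx|_{S\cup S'})\le v(\bx|_S)+v(\bx|_{S'})$ for every bundle $\bx$ and all $S,S'\subseteq M$.
\end{definition}

All valuations below have this property, except in Example~\ref{ex:complements}.
Let $\bx\vee\by$ be the coordinatewise maximum.
Splitting the goods according to which of the two bundles is larger gives
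\begin{equation}\label{eq:join}
v(\bx\vee\by)\le v(\bx)+v(\by).
\end{equation}
We do \emph{not} assume that $v(\bx+\by)\le v(\bx)+v(\by)$: two worthless halves may form a valuable whole.
The valuations of~\cite{AHLZ} are those that are \emph{additive across goods}, that is, $v(\bx)=\sum_g v(x_g\cdot g)$.
Such a valuation is a \emph{threshold} (or one-breakpoint piecewise-constant) valuation if each $v(p\cdot g)$ is zero below some threshold and constant from that threshold on.

\begin{definition}
The \emph{maximin share} of agent $i$ is $\MMS_i=\max_{(P_1,\dots,P_n)}\min_{r\in[n]}v_i(P_r)$, where the maximum is over $n$-partitions.
A maximizer is an \emph{MMS partition}.
For an allocation $A$, let $\rho_k(A)$ be the $k$-th smallest of the ratios $v_i(A_i)/\MMS_i$, where the ratio is $\infty$ if $\MMS_i=0$.
The allocation is \emph{$\alpha$-MMS} if $\rho_1(A)\ge\alpha$.
\end{definition}

As in~\cite{AHLZ}, we assume throughout that the maximum is attained.\footnote{This holds, for example, for upper semicontinuous valuations. If the MMS is only a supremum, our proofs apply to nearly optimal partitions. Theorem~\ref{thm:main} then holds up to a factor arbitrarily close to one. Theorem~\ref{thm:worst} holds unchanged, because its proof uses only the finitely many amounts $0,1,\frac12,\dots,\frac1n$.}
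In proofs of existence, we give every agent whose share is zero the valuation $\sum_g x_g$ instead of her own.
We then scale the valuations so that
\[
\MMS_i=n\qquad\text{for all } i\in N.
\]

We will use the following observation twice.

\begin{lemma}\label{lem:cutoff}
Given non-negative integers $(q_i)_{i\in Z}$ with $Z$ finite, there is a set $S\subseteq Z$ such that $q_i\ge|S|$ for all $i\in S$ and $q_i\le|S|$ for all $i\in Z\setminus S$.
\end{lemma}

\begin{proof}
Sort the integers so that $q_1\ge q_2\ge\cdots$.
Let $s$ be the largest index with $q_s\ge s$, or $0$ if there is none, and take the first $s$ indices.
If $q_{s+1}$ exists, it is at most $s$.
\end{proof}

\section{Maximin Share Guarantee}\label{sec:worst}

We begin with the limits on what can be guaranteed.
The case $k=1$ of the next theorem is the upper bound of~\cite{AHLZ}.

\begin{theorem}\label{thm:upper}
For every $n$ and $k\in[n]$, there is an instance with $n$ agents and threshold valuations in which every allocation $A$ has $\rho_k(A)\le\frac{2k-1}{n}$.
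If $\rho_1(A)>0$, then $\rho_k(A)\le\frac kn$.
\end{theorem}

\begin{proof}
Take $n$ goods.
Each of the first $k$ agents obtains $\frac1n$ from every good of which she holds at least $\frac1n$.
Each of the other $n-k$ agents obtains $1$ from every good that she holds entirely.
All maximin shares equal $1$.

Suppose that exactly $z$ of the last $n-k$ agents have value zero.
The rest of them hold at least $n-k-z$ entire goods, so each of the first $k$ agents has value at most $(k+z)/n$.
If $z\ge k$, then $\rho_k(A)=0$.
Otherwise $\rho_k(A)\le(k+z)/n\le(2k-1)/n$.
Finally, $\rho_1(A)>0$ implies $z=0$.
\end{proof}

Some restriction on complementarities between goods is also necessary.

\begin{example}\label{ex:complements}
There are two agents and two goods.
Agent 1 has value $1$ if she holds at least half of both goods, and agent 2 has value $1$ if she holds an entire good.
All other values are zero.
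Both shares equal $1$, but no allocation gives both agents positive value.
\end{example}

The rest of this section matches Theorem~\ref{thm:upper} at rank one.

\begin{theorem}\label{thm:worst}
For $n$ agents whose valuations are non-decreasing and subadditive across goods, a $\frac1n$-MMS allocation exists.
\end{theorem}

Call an instance with $n$ agents \emph{ample} if every agent has $n$ bundles that sum to at most $\one$ and are each worth at least $n$ to her.
A scaled instance is ample.
We show that Algorithm~\ref{alg} gives every agent of an ample instance a value of at least $1$.
A \emph{reduction} divides some of the goods among a non-empty set of agents, giving each of them value at least $1$, so that the remaining agents (if any) and the remaining goods form an ample instance.

\begin{algorithm}[t]
\caption{Giving value at least $1$ to every agent}\label{alg}
\DontPrintSemicolon
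\KwIn{An ample instance with $n$ agents and goods $M$.}
\uIf{$n\le1$}{Give all goods to the agent, if there is one.\;}
\uElseIf{$v_i(g)\ge1$ for some agent $i$ and good $g$}{Apply the reduction of Lemma~\ref{lem:large} and recurse.\;}
\uElseIf{$v_i(\frac12\cdot M)\le n-1$ for some agent $i$}{Apply the reduction of Lemma~\ref{lem:divider} and recurse.\;}
\Else{Cut every good in half and fill bags as in Lemma~\ref{lem:bags}.\;}
\end{algorithm}

First, we deal with large goods, essentially as in~\cite{AHLZ}.

\begin{lemma}\label{lem:large}
An ample instance in which some agent values some good $g$ at $1$ or more admits a reduction.
\end{lemma}

\begin{proof}
Let $q_j$ be the largest $q\in[n]$ with $v_j(\frac1q\cdot g)\ge1$, or $0$ if there is none.
Take $S$ from Lemma~\ref{lem:cutoff} and put $s=|S|$.
Some $q_j$ is positive, so $s\ge1$.
Dividing $g$ equally among $S$ gives each member value at least $1$.

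An agent $j\notin S$ has $q_j\le s<n$, so $v_j(\frac1{s+1}\cdot g)<1$.
At most $s$ of her $n$ bundles contain more than $\frac1{s+1}$ of $g$.
By subadditivity, each of the others is still worth at least $n-1\ge n-s$ after $g$ is deleted.
\end{proof}

Next, an agent who loses enough when all goods are halved can act as a lone divider.

\begin{lemma}\label{lem:divider}
An ample instance in which $v_i(\frac12\cdot M)\le n-1$ for some agent $i$ admits a reduction.
\end{lemma}

\begin{proof}
Let $G_r$ be the set of goods of which the $r$-th bundle of agent $i$ contains more than half.
The sets $G_1,\dots,G_n$ are disjoint.
Moreover, $n\le v_i(G_r)+v_i(\frac12\cdot M)$, so $v_i(G_r)\ge1$ for every $r$.

For $I\subseteq[n]$, let $\Gamma(I)$ be the set of agents $j$ with $v_j(G_r)\ge1$ for some $r\in I$.
Choose an inclusion-minimal non-empty $I$ with $|\Gamma(I)|\le|I|$; the set $[n]$ satisfies this inequality.
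Every non-empty proper subset $J$ of $I$ has $|\Gamma(J)|>|J|$, and $i\in\Gamma(I)$.
Therefore $|\Gamma(I)|=|I|$.
By Hall's theorem, the sets $G_r$ with $r\in I$ can be given to the agents of $\Gamma(I)$, one each, so that each of these agents has value at least $1$.

Any other agent values each of these sets below $1$.
Deleting them leaves each of her bundles worth at least $n-|I|$.
\end{proof}

If neither reduction applies, we fill bags in two passes over the goods.

\begin{lemma}\label{lem:bags}
Let $n\ge2$. If $v_i(g)<1$ and $v_i(\frac12\cdot M)>n-1$ for all $i$ and $g$, then every agent can be given value at least $1$.
\end{lemma}

\begin{proof}
Place the two halves of $g_p$ at positions $p$ and $p+m$ of a cycle with positions $1,\dots,2m$.
For a set $J$ of positions, let $M_J$ be the set of goods occurring in $J$, and put $f_i(J)=v_i(\frac12\cdot M_J)$.
The function $f_i$ is monotone and subadditive, and the halves in $J$ are worth at least $f_i(J)$ to agent $i$.

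Add positions $1,2,\dots,2m$ to a bag, one at a time.
As soon as the bag $J$ has $f_i(J)\ge1$ for an unserved agent $i$, give it to one such agent and start a new bag.

Suppose that agent $j$ is never served.
At most $n-1$ bags are handed out, and at least one is, since $v_j(\frac12\cdot M)>1$.
Split each of these bags into its last position and the rest.
Both parts have $f_j$-value below $1$, and so does the final unfinished bag.
The cycle is thus partitioned into at most $2n-1$ arcs of $f_j$-value below $1$, one of which is a single position $p$.

Reading positions modulo $2m$, the other arcs, at most $2n-2$ in number, partition the path $p+1,\dots,p+2m-1$.
Consider the two ranges
\[
p+1,\dots,p+m\qquad\text{and}\qquad p+m,\dots,p+2m-1.
\]
Only the arc containing $p+m$ meets both, so one of the ranges is covered by at most $n-1$ arcs.
Each range consists of $m$ consecutive positions and hence contains a half of every good.
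Subadditivity gives $v_j(\frac12\cdot M)\le n-1$, a contradiction.
\end{proof}

Induction on $n$, using Lemmas~\ref{lem:large}--\ref{lem:bags}, gives the following statement, and with it Theorem~\ref{thm:worst}.

\begin{lemma}\label{lem:ample}
In an ample instance, every agent can be given value at least $1$.
\end{lemma}

\section{Guarantees at Every Rank}\label{sec:ranks}

We now match Theorem~\ref{thm:upper} at all ranks, up to a constant, while keeping the exact guarantee at rank one.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property.
For $n$ agents whose valuations are non-decreasing and subadditive across goods, and whose maximin shares are attained, some allocation $A$ satisfies
\[
\rho_k(A)\ge\frac{\max\{1,ck\}}{n}\qquad\text{for all } k\in[n].
\]
\end{theorem}

Recall that $\MMS_i=n$.
Put $L=2^{79}$ and $T=n/10$.
We will find an allocation in which
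\begin{equation}\label{eq:goal}
\begin{gathered}
\text{every agent has value at least $1$, and}\\
\text{for every $\tau\in[1,T]$, at most $2L^2\tau$ agents have value below $\tau$.}
\end{gathered}
\end{equation}
The same count holds trivially for $\tau>T$.
If $u$ is the $k$-th smallest value, then $k\le2L^2\tau$ for every $\tau>u$, so \eqref{eq:goal} gives the theorem with $c=1/(2L^2)$.
For $n<10$, statement~\eqref{eq:goal} is just Theorem~\ref{thm:worst}.
We therefore assume that $T\ge1$.

The plan is as follows.
We cut goods into equal slots and give most agents one slot each.
An agent whose slot is worth less than $T$, but who has a valuable piece in most of her MMS bundles, is flexible.
Trading and pooling slots raises most flexible agents to $T$.
The obstacle is a large group of agents who each have many MMS bundles made of pieces of low value.
If there is such a group, we serve it from a random reserve of goods.
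The slots that its members give up then compensate the other agents for the reserve.

\subsection{Pieces and Fallback Values}

Fix an MMS partition for each agent.
A \emph{piece} of a bundle $\bx$ is a bundle $x_g\cdot g$ with $x_g>0$, and its \emph{size} is $x_g$.
Pieces of different bundles are counted separately.

An MMS bundle of agent $i$ is \emph{heavy} if it has a piece worth at least $T$ to her, and \emph{light} otherwise.
Let $d_i$ be the number of her light bundles.
From each heavy bundle, choose one piece worth at least $T$ and call it \emph{primary}.
Let $a_i(g)$ be the number of her primary pieces in good $g$.

By subadditivity, each light bundle has more than ten pieces.
If $d_i\ge1$, let $\theta_i$ be the value of the $(3d_i)$-th most valuable piece of her light bundles.
If $d_i=0$, let $\theta_i=T$.

A \emph{scale} is a power of two that is at least $L$.
For a scale $k$, define
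\[
D_k=\{i\in N: d_i\ge k\text{ and }\theta_i<k/L\},
\]
and call $k$ \emph{crowded} if $|D_k|\ge4k$.
Agent $i$ is \emph{exceptional} if $\theta_i<1$ and no scale is crowded.
Otherwise she is \emph{regular}.

We now define the \emph{secondary} pieces of agent $i$, her \emph{fallback value} $\varphi_i\le T$, and integers $b_i(g)$.
Below, $e_i(g)$ is the number of her secondary pieces in good $g$.
\begin{itemize}
\item If $i$ is regular, the $3d_i$ most valuable pieces of her light bundles are secondary. We put $\varphi_i=\theta_i$ and $b_i(g)=a_i(g)+\lceil e_i(g)/3\rceil$.
\item If $i$ is exceptional, all pieces of her light bundles worth at least $1$ are secondary. We put $\varphi_i=1$ and $b_i(g)=a_i(g)+e_i(g)$.
\end{itemize}
In both cases, $a_i(g)\le b_i(g)\le a_i(g)+e_i(g)$, and every primary or secondary piece is worth at least $\varphi_i$.

\begin{lemma}\label{lem:pieces}
The following hold for every agent $i$.
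\begin{enumerate}[label=(\roman*)]
\item $\sum_g a_i(g)=n-d_i$. If $i$ is regular, then $\sum_g b_i(g)\ge n$.
\item For an integer $q\ge1$, the bundle $\frac1q\cdot g$ is worth at least $T$ if $q\le a_i(g)$, and at least $\varphi_i$ if $q\le b_i(g)$.
\item There are at least $d_i/2$ bundles, with sum at most $\one$, each of which is worth at least $n/2$ and has no piece worth more than $\theta_i$. We call them her \emph{fine} bundles.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definitions.
For (ii), among any $q$ pieces of $g$ in an MMS partition, one has size at most $1/q$.
For (iii), let $d_i\ge1$.
Fewer than $3d_i$ pieces of light bundles are worth more than $\theta_i$, so at least $d_i/2$ light bundles contain at most five such pieces each.
Deleting these pieces leaves each of those bundles with value at least $n-5T=n/2$.
\end{proof}

\subsection{Assigning Slots}

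Given a set $R\subseteq M$ of \emph{reserved} goods, we run the following deferred acceptance procedure.
Put $\mu_g=2$ for $g\in R$ and $\mu_g=1$ otherwise.

Each agent $i$ has a fixed list of \emph{bids}, each consisting of a good and a positive integer.
The list starts with the \emph{primary bids} $(g,a_i(g))$, one for each $g$ with $a_i(g)\ge1$.
It continues with the bids $(g,b_i(g))$, one for each $g$ with $b_i(g)\ge1$.
All list entries are regarded as distinct bids.
For each good, fix an order of the possible bids on it by non-increasing integer.
Neither the lists nor these orders depend on $R$.

Let $\mathcal B$ be a set of bids.
A bid $(g,q)\in\mathcal B$ that is in position $p$ among the bids of $\mathcal B$ on $g$ is \emph{accepted} if $q\ge\mu_gp$, and \emph{rejected} otherwise.
Three properties are immediate:
\begin{itemize}
\item the accepted bids on a good precede the rejected ones;
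\item a rejected bid remains rejected if $\mathcal B$ or $R$ grows;
\item for fixed $\mu_g$, the number of accepted bids on $g$ does not decrease if $\mathcal B$ grows.
\end{itemize}

Start with $\mathcal B=\emptyset$.
While some agent has no accepted bid and has not exhausted her list, the first such agent adds her next bid to $\mathcal B$.
At the end, each agent has at most one accepted bid, and an agent with none has exhausted her list.

Let $s_g$ be the final number of accepted bids on $g$.
Let $\sigma_g$ be the maximum of $\mu_gs_g$ and the integers of the rejected bids on $g$.
If $\sigma_g\ge1$, we call $g$ \emph{open} and cut it into $\sigma_g$ equal \emph{slots}.
Each agent with an accepted bid on $g$ holds one of them, and the others are \emph{vacant}.

Let $X$ be the number of vacant slots and $U$ the number of agents without a slot.
An agent is \emph{pending} unless she holds a slot worth at least $T$ to her.
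These terms always refer to the outcome of the procedure, before any redivision.

\begin{lemma}\label{lem:slots}
For every $R$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\sum_g\sigma_g=n-U+X$. An unreserved good has no vacant slot. In a reserved open good, at least half of the slots are vacant.
\item If $i$ holds a slot of $g$, then $\sigma_g\le b_i(g)$, so the slot is worth at least $\varphi_i$.
\item If $i$ is pending, then $a_i(g)\le\sigma_g$ for all $g$. If $i$ has no slot, then $b_i(g)\le\sigma_g$ for all $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first rejected bid on $g$, and hence every rejected bid on $g$, has integer less than $\mu_g(s_g+1)$.
Thus $\sigma_g=s_g$ for $g\notin R$, and $\sigma_g\in\{2s_g,2s_g+1\}$ for $g\in R$.
Since $\sum_gs_g=n-U$, this gives (i).

The integer of an accepted bid on $g$ is at least $\mu_gs_g$ and at least that of any rejected bid on $g$.
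It is therefore at least $\sigma_g$, which gives (ii).
It also shows that an agent with an accepted primary bid is not pending.
So all primary bids of a pending agent were made and rejected, as were all bids of an agent without a slot.
This gives (iii).
\end{proof}

A random reserve creates few vacant slots, however many goods there are.

\begin{lemma}\label{lem:vacant}
If each good is reserved independently with probability $\varepsilon<1$, then $\E[X]\le\frac{2\varepsilon n}{1-\varepsilon}$.
\end{lemma}

\begin{proof}
Fix a set $R$ and a good $g\notin R$.
We compare the run for $R$ with the run for $R'=R\cup\{g\}$, whose outcome we mark with primes.

We claim that every bid made under $R$ is made under $R'$, and argue by induction along the run for $R$.
When an agent makes a bid, her earlier bids are rejected with respect to the current set of bids, which is contained in $\mathcal B'$.
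They are therefore made and rejected under $R'$.
As that run has stopped, it also contains the new bid.

It follows that $s'_{\tilde g}\ge s_{\tilde g}$ for every good $\tilde g\ne g$, and that an agent without a slot under $R$ has none under $R'$.
The total number of accepted bids does not increase, so $s'_g\le s_g$.
If $s_g\ge1$, then $g$ has at most $s'_g+1\le2s_g$ vacant slots under $R'$.
If $s_g=0$, then nobody bids on $g$ under $R$, so the two runs coincide and $g$ has no slots under $R'$.
In both cases, $g$ has at most $2s_g$ vacant slots under $R'$.

Now let $R$ be random.
By independence, the expected number of vacant slots in $g$ is at most
\[
2\varepsilon\,\E[s_g\mid g\notin R]\le\frac{2\varepsilon}{1-\varepsilon}\,\E[s_g].
\]
Summing over $g$ and using $\sum_gs_g\le n$ completes the proof.
\end{proof}

\subsection{Redividing Slots}

Fix $R$ and the resulting slots.
By Lemmas~\ref{lem:pieces} and~\ref{lem:slots}, a pending agent $i$ satisfies
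\begin{equation}\label{eq:deficit}
\sum_g\bigl(\sigma_g-a_i(g)\bigr)=d_i+X-U,\qquad\text{and every summand is non-negative.}
\end{equation}
When such a sum is small, any collection of slots with a small surplus is enough.

\begin{lemma}\label{lem:recycle}
Let $Z\subseteq N$ and $\Delta\ge0$.
Suppose that each $i\in Z$ has integers $0\le z_i(g)\le\sigma_g$ with $\sum_g(\sigma_g-z_i(g))\le\Delta$.
Then any collection of at least $|Z|+\Delta$ slots can be redivided so that each $i\in Z$ receives at least $1/z_i(g)$ of some good $g$ with $z_i(g)\ge1$.
\end{lemma}

\begin{proof}
Let $f_g\le\sigma_g$ be the number of slots of $g$ in the collection, and put $q_i(g)=\max\{0,f_g-\sigma_g+z_i(g)\}$.
Then $\sum_gq_i(g)\ge|Z|$.
For an open good $g$, the inequality $(\sigma_g-f_g)(\sigma_g-z_i(g))\ge0$ gives $q_i(g)\le f_gz_i(g)/\sigma_g$.

Process the goods one at a time.
At good $g$, apply Lemma~\ref{lem:cutoff} to the numbers $q_i(g)$ of the agents of $Z$ not yet served, obtaining a set $S_g$.
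If $S_g$ is non-empty, serve its members by dividing the $f_g$ slots equally among them.
Each member $i$ has $z_i(g)\ge q_i(g)\ge|S_g|\ge1$, and receives
\[
\frac{f_g}{\sigma_g|S_g|}\ge\frac{f_g}{\sigma_gq_i(g)}\ge\frac1{z_i(g)}.
\]
An agent $i$ who is never served would have $\sum_gq_i(g)\le\sum_g|S_g|<|Z|$, which is impossible.
\end{proof}

The next lemma needs no surplus.
Instead, a few agents settle for their fallback values.

\begin{lemma}\label{lem:upgrade}
Let $\Delta\ge1$ be an integer, and let $H$ be a set of pending slot holders with $d_i+X\le\Delta$ for all $i\in H$.
Their slots can be redivided among them so that each $i\in H$ gets at least $\varphi_i$, and at most $\Delta^2$ of them get less than $T$.
If all of them are regular, the bound $\Delta^2$ can be replaced by $4\Delta$.
\end{lemma}

\begin{proof}
\emph{Trading.}
Suppose that the slots of $H$ lie in more than $\Delta$ goods.
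By~\eqref{eq:deficit}, each $i\in H$ has $a_i(g)=\sigma_g$ for one of these goods, so she can point to a member of $H$ whose slot is worth at least $T$ to her.
Trade slots along a cycle of pointers, and remove the agents of the cycle from $H$.
After repeating this, we may assume that the slots of $H$ lie in at most $\Delta$ goods.
The agents left in $H$ hold their original slots.
For such an agent $i$, with a slot of $g$, put $r_i=\sigma_g-a_i(g)$.
Since she is pending, $1\le r_i\le\Delta$.

\emph{Pooling.}
Let $r\ge1$ be an integer, and consider $h$ agents of $H$ who hold slots of the same good $g$ and have $r_i\le r$.
We claim that they can redivide their slots so that all get their fallback values and at most $r$ get less than $T$.

This is clear if $h\le r$, so let $r<h\le\sigma_g$.
Each of these agents has at least $\sigma_g-r$ primary pieces in $g$, and at least $b_i(g)\ge\sigma_g$ pieces in $g$ that are primary or secondary.
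Let $x_i$ be the least size of a piece of the former kind, and $y_i\le x_i$ the least size of a piece of the latter kind.
Then $(\sigma_g-r)x_i+ry_i\le1$.
Give $y_i$ to the $r$ agents with the largest differences $x_i-y_i$, and give $x_i$ to the others.
The amount used is at most
\[
\sum_ix_i-\frac rh\sum_i(x_i-y_i)\le\sum_i\frac{(\sigma_g-r)x_i+ry_i}{\sigma_g}\le\frac h{\sigma_g},
\]
which proves the claim.
Applying it with $r=\Delta$ in each good gives the bound $\Delta^2$.

\emph{Regular agents.}
Now suppose that all agents of $H$ are regular.
This time we pool only the agents with $r_i=1$, using $r=1$ in each good.
At most $\Delta$ of them get less than $T$.

Let $H'$ consist of the agents with $r_i\ge2$, and let $i\in H'$ hold a slot of $g$.
From $\sigma_g\le b_i(g)$ we get $\lceil e_i(g)/3\rceil\ge r_i$, so $e_i(g)\ge3r_i-2\ge2r_i$.
As she is pending, each of her primary pieces in $g$ is larger than $1/\sigma_g$.
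Her secondary pieces in $g$ therefore have total size at most $r_i/\sigma_g$, and one of them has size at most $1/(2\sigma_g)$.
Thus half of her slot is already worth at least $\varphi_i$.

If $|H'|\le3\Delta$, the agents of $H'$ keep their slots.
Otherwise, pair up agents of $H'$ who hold slots of the same good.
At most $\Delta$ agents stay unpaired, so we can choose $\Delta$ disjoint pairs.
Each chosen pair shares one slot and releases the other.
Apply Lemma~\ref{lem:recycle}, with $z_i=a_i$, to the other agents of $H'$, using their own slots and the $\Delta$ released slots.
Each of them gets at least $T$ by Lemma~\ref{lem:pieces}(ii).
In either case, at most $3\Delta$ agents of $H'$ get less than $T$.
\end{proof}

Grouping agents by $d_i$ gives a bound of the form required in~\eqref{eq:goal}.

\begin{lemma}\label{lem:classes}
Let $k_0\in\{1,2,4,\dots\}$ satisfy $X\le k_0$, and let $H$ be a set of regular pending slot holders with $d_i\ge k_0$.
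Their slots can be redivided among them so that
\begin{enumerate}[label=(\roman*)]
\item each $i\in H$ gets at least $\theta_i$;
\item for every $\tau\in[1,T]$ such that no scale $k\ge L\tau$ is crowded, at most $32L\tau$ agents of $H$ get less than $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each power of two $q\ge k_0$, apply Lemma~\ref{lem:upgrade} with $\Delta=3q$ to the agents of $H$ with $q\le d_i<2q$.
This gives (i), and at most $12q$ agents of this group get less than $T$.

For (ii), take the scale $k$ with $L\tau\le k<2L\tau$.
An agent of $H$ who gets less than $\tau$ has $\theta_i<k/L$, so she lies in $D_k$ or has $d_i<k$.
There are fewer than $4k$ agents of the first kind.
Summing over the groups with $q\le k/2$, there are at most $12k$ of the second kind.
Finally, $16k\le32L\tau$.
\end{proof}

\subsection{Serving Agents from the Reserve}

We need two tools.
The first says that a random part of a fine bundle is likely to be valuable.

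\begin{lemma}\label{lem:sample}
Let $\bx$ be a bundle with $v_i(\bx)>0$ and no piece worth more than $\ell>0$.
If $S$ contains each good independently with probability $\varepsilon\in(0,1]$, then
\[
\Pr\bigl[v_i(\bx|_S)<\ell\bigr]\le\frac{4\ell}{\varepsilon\,v_i(\bx)}.
\]
\end{lemma}

\begin{proof}
Write $f(S)=v_i(\bx|_S)$ and $q=\lceil1/\varepsilon\rceil\le2/\varepsilon$.
Colour the goods independently and uniformly with $q$ colours.
By subadditivity and symmetry, each colour class has expected $f$-value at least $f(M)/q$.
Since $\varepsilon\ge1/q$, monotonicity gives $\E[f(S)]\ge\varepsilon f(M)/2$.

Let $p=\Pr[f(S)\ge\ell]$; we may assume that $p<1$.
Reveal $S$ one good at a time, adding its members to a bag.
Whenever the $f$-value of the bag reaches $\ell$, close it and start another.
Every bag, including the unfinished one, has value at most $2\ell$.
When a bag is closed, the unrevealed goods are independent of the past, so the probability of closing another is at most $p$.
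Hence the expected number of bags, including the unfinished one, is at most $1/(1-p)$.
By subadditivity, $\E[f(S)]\le2\ell/(1-p)$.
Comparing the two bounds proves the lemma.
\end{proof}

The second tool is a lottery that gives each agent a chance of a constant fraction of her target.
It rests on the following theorem about indivisible items.

\begin{theorem}[Feige~\cite{Feige09}]\label{thm:feige}
Let $u_1,\dots,u_r$ be monotone subadditive set functions on a finite set of items, with $u_i(\emptyset)=0$.
Let $y_{i,S}\ge0$ satisfy $\sum_Sy_{i,S}\le1$ for every $i$, and $\sum_i\sum_{S\ni o}y_{i,S}\le1$ for every item $o$.
Then there are disjoint sets $S_1,\dots,S_r$ with $\sum_iu_i(S_i)\ge\frac12\sum_{i,S}y_{i,S}u_i(S)$.
\end{theorem}

\begin{lemma}\label{lem:lottery}
Let $h\le p$ be positive integers, $\ell>0$, and $\kappa\in[0,1]^M$.
Suppose that some agents each list $h$ bundles.
Suppose also that each listed bundle is at most $\kappa$ and is worth at least $\ell$ to its agent, and that all listed bundles sum to at most $p\kappa$.
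Then there is a lottery over divisions of $\kappa$ in which each of these agents gets value at least $\frac{h}{8p}\ell$ with probability at least $\frac{h}{8p}$.
\end{lemma}

\begin{proof}
For each good $g$, sort the pieces of $g$ in the listed bundles by non-increasing size.
Cut this sequence into blocks of $p$ pieces, the last block possibly shorter.
Regard each block as an item whose size is that of its largest piece.
The first item of $g$ has size at most $\kappa_g$.
Each later item is no larger than the average piece of the preceding block, so the later items of $g$ have total size at most $\kappa_g$.

For a set $S$ of items, let $\bx(S)$ be the bundle whose $g$-coordinate is the largest size of an item of $g$ in $S$, or zero if there is none.
Put $u_i(S)=\min\{1,v_i(\bx(S))/\ell\}$.
This function is monotone, and it is subadditive by~\eqref{eq:join}.
Call a family of disjoint item sets $(S_i)$ \emph{admissible} if it uses only first items or only later items.
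An admissible family satisfies $\sum_i\bx(S_i)\le\kappa$.

Each listed bundle of agent $i$ determines the set $S$ of blocks containing its pieces, and $u_i(S)=1$.
Giving weight $1/p$ to each listed bundle satisfies the constraints of Theorem~\ref{thm:feige}.
Take any $\omega_i\ge0$ with $\sum_i\omega_i=1$, and apply the theorem to the functions $\omega_iu_i$.
We obtain disjoint sets with $\sum_i\omega_iu_i(S_i)\ge h/(2p)$.
By subadditivity, keeping only first items or only later items gives an admissible family for which this sum is at least $h/(4p)$.

There are finitely many admissible families.
By the minimax theorem, some distribution over them has $\E[u_i(S_i)]\ge h/(4p)$ for every $i$.
Since $u_i\le1$, it follows that $\Pr[u_i(S_i)\ge h/(8p)]\ge h/(8p)$.
\end{proof}

We now run these lotteries on a sequence of shrinking parts of the reserve.

\begin{lemma}\label{lem:reserve}
Let $K\le n$ be a scale, and let $B$ be a set of at most $12K$ agents with $d_i\ge K$.
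There are a set $R$ of reserved goods and bundles $(W_i)_{i\in B}$ such that
\begin{enumerate}[label=(\roman*)]
\item $X\le K/8$;
\item the bundles $W_i$ and the non-vacant slots sum to at most $\one$;
\item for every power of two $\tau\in[1,2K/L]$, fewer than $\tau$ agents of $B$ have $\max\{\theta_i,v_i(W_i)\}<\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=2^{-11}$ and $\lambda=1-2^{-13}$, so that $1-\beta/2\le\lambda^2$.
For $t=0,1,2,\dots$, let
\[
\ell_t=2^{-25}K\lambda^t\qquad\text{and}\qquad\varepsilon_t=32\ell_t/n.
\]
Then $\sum_t\varepsilon_t=K/(128n)$.
Independently for each good, give it label $t$ with probability $\varepsilon_t$, and no label with the remaining probability.
Let $R_t$ be the set of goods with label $t$, and let $R=\bigcup_tR_t$.
Lemma~\ref{lem:vacant} gives $\E[X]\le K/32$.
Hence the event $\mathcal G=\{X\le K/8\}$ has probability at least $3/4$.

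\emph{Rich agents.}
Fix $K/2$ fine bundles for each $i\in B$.
Call $i$ \emph{rich in round $t$} if at least $K/4$ of them are worth at least $\ell_t$ when restricted to $R_t$.
This depends only on $R_t$, and remains true if $R_t$ grows.
If $\theta_i\le\ell_t$, then by Lemma~\ref{lem:sample} each of the bundles falls short with probability at most $8\ell_t/(\varepsilon_tn)=1/4$.
Markov's inequality gives
\begin{equation}\label{eq:rich}
\Pr[i\text{ is rich in round }t]\ge1/2\qquad\text{whenever }\theta_i\le\ell_t.
\end{equation}

\emph{The lotteries.}
Suppose that $\mathcal G$ holds.
In round $t$, put $\kappa_g=\frac12$ for the open goods of $R_t$, $\kappa_g=1$ for the other goods of $R_t$, and $\kappa_g=0$ outside $R_t$.
By Lemma~\ref{lem:slots}(i), these amounts are available without using any agent's slot, and at most $X\le K/8$ reserved goods are open.
For each such good, at most one fine bundle of a given agent contains more than half of it.
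Thus each rich agent has $K/8$ restricted fine bundles that are at most $\kappa$ and are worth at least $\ell_t$.
Over all rich agents, these bundles contain at most $12K\le24K\kappa_g$ units of each $g\in R_t$.

Apply Lemma~\ref{lem:lottery} with $h=K/8$ and $p=24K$, for which $h/(8p)=1/1536\ge\beta$.
With probability at least $\beta$, a given rich agent \emph{wins} the round, meaning that she gets a bundle worth at least $\beta\ell_t$.
Given the labels, we run the lotteries of different rounds independently.
Let $W_i$ be the bundle from the first round that $i$ wins, or $\mathbf 0$ if she wins none.
The sets $R_t$ are disjoint, so (i) and (ii) hold on $\mathcal G$.

\emph{Losing many rounds.}
For non-negative, non-increasing set functions $f_0,\dots,f_t$, we have
\begin{equation}\label{eq:negative}
\E\Bigl[\prod_{r=0}^tf_r(R_r)\Bigr]\le\prod_{r=0}^t\E[f_r(R_r)].
\end{equation}
To see this, take the goods one at a time, and replace the label of a good $g$ by independent memberships in $R_0,\dots,R_t$ with the same probabilities.
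Given the memberships of the other goods, $f_r(R_r)$ equals some $\alpha_r\ge0$ if $g\notin R_r$, and $\alpha_r(1-\delta_r)$ if $g\in R_r$, where $\delta_r\in[0,1]$.
The replacement changes the conditional expectation of the product from $(1-\sum_r\varepsilon_r\delta_r)\prod_r\alpha_r$ to $\prod_r(1-\varepsilon_r\delta_r)\prod_r\alpha_r$, which is no smaller.
After all replacements the sets are independent, proving~\eqref{eq:negative}.

Fix a power of two $\tau\in[1,2K/L]$.
As $\tau\le\beta\ell_0=2^{-36}K$, there is $t\ge0$ with $\beta\ell_{t+1}<\tau\le\beta\ell_t$.
Let $i\in B$ have $\theta_i<\tau$, so that $\theta_i\le\ell_r$ for all $r\le t$.
If $v_i(W_i)<\tau$, then $i$ wins none of the rounds $0,\dots,t$.
Let $f_r(R_r)$ be $1-\beta$ if $i$ is rich in round $r$, and $1$ otherwise.
By~\eqref{eq:rich} and~\eqref{eq:negative},
\[
\Pr[\mathcal G\text{ and }v_i(W_i)<\tau]
\le\E\Bigl[\prod_{r=0}^tf_r(R_r)\Bigr]
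\le(1-\beta/2)^{t+1}
\le\Bigl(\frac{\ell_{t+1}}{\ell_0}\Bigr)^2
\le\frac{2^{72}\tau^2}{K^2}.
\]
There are at most $12K$ such agents.
By Markov's inequality, the probability that $\mathcal G$ holds and (iii) fails at $\tau$ is at most $2^{76}\tau/K$.
The relevant powers of two sum to less than $4K/L$, so these probabilities sum to at most $2^{78}/L=1/2$.
Since $\Pr[\mathcal G]\ge3/4$, some outcome satisfies (i)--(iii).
\end{proof}

\subsection{Completing the Allocation}

We are ready to establish~\eqref{eq:goal}.
If no scale is crowded, then no reserve is needed.

\begin{lemma}\label{lem:uncrowded}
If no scale is crowded, some allocation satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
Take $R=\emptyset$.
Then $X=0$, and at most $n-U$ goods are open.

Suppose that agent $i$ has no slot.
Then $\sum_gb_i(g)\le n-U<n$, so she is exceptional.
Each of her MMS bundles that has a piece worth at least $1$ contributes at least one to $\sum_gb_i(g)$.
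Hence at least $U$ of her MMS bundles have only pieces worth less than $1$.
In particular, $d_i\ge U$.
After the open goods are deleted, each of these bundles is worth at least $n-(n-U)=U$.
Thus the $U$ agents without slots, together with the goods that are not open, form an ample instance.
Lemma~\ref{lem:ample} gives each of these agents value at least $1$.
Either $U<L$ or all of them lie in $D_L$, so $U<4L$.

We treat the slot holders as follows.
\begin{itemize}
\item Those who are not pending keep their slots, which are worth at least $T$.
\item Exceptional pending holders with $d_i\ge L$ keep their slots. They lie in $D_L$, so there are fewer than $4L$ of them.
\item To the other exceptional pending holders, we apply Lemma~\ref{lem:upgrade} with $\Delta=L$.
\item To the regular pending holders, we apply Lemma~\ref{lem:classes} with $k_0=1$. They have $d_i\ge1$, because $d_i=0$ would give $\varphi_i=T$.
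\end{itemize}
Since no scale is crowded, every fallback value is at least $1$, so every agent gets at least $1$.
For $\tau\in[1,T]$, the number of agents below $\tau$ is at most $8L+L^2+32L\tau\le2L^2\tau$.
\end{proof}

Otherwise, the largest crowded scale determines the size of the reserve.

\begin{lemma}\label{lem:crowded}
If some scale is crowded, some allocation satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
All agents are regular.
Let $K$ be the largest crowded scale; then $4K\le n$.
Let $B$ be the union of $D_{2K}$ and a set of $4K$ agents from $D_K$.
Since $|D_{2K}|<8K$, we have $4K\le|B|\le12K$.
Every $i\in B$ has $d_i\ge K$ and $\theta_i<2K/L$.

Take $R$ and $(W_i)_{i\in B}$ from Lemma~\ref{lem:reserve}, and give $W_i$ to each $i\in B$.
Let
\[
Q=\{i\in B:v_i(W_i)\ge2K/L\}.
\]
Part (iii) of that lemma, with $\tau=2K/L$, gives $|Q|\ge4K-2K/L\ge3K$.
Also, $U\le X\le K/8$, because an agent $i$ without a slot has $n\le\sum_gb_i(g)\le n-U+X$.

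Let $Z$ be the set of pending agents outside $Q$ who have $d_i<2K$ or have no slot.
For $i\in Z$, put $z_i=a_i$ if $d_i<2K$, and $z_i=b_i$ otherwise.
By Lemma~\ref{lem:slots}(iii), $z_i(g)\le\sigma_g$ for all $g$.
The sum $\sum_g(\sigma_g-z_i(g))$ equals $d_i+X-U$ in the first case and is at most $X-U$ in the second.
In both cases it is at most $\Delta=3K-U$.
The agents of $Z\cup Q$ hold at least $|Z|+|Q|-U\ge|Z|+\Delta$ slots.
We redivide these slots among $Z$ by Lemma~\ref{lem:recycle}.
Each $i\in Z$ gets at least $T$ if $d_i<2K$, and at least $\theta_i$ otherwise.

Let $H$ be the set of pending agents outside $Q\cup Z$.
They hold slots and have $d_i\ge2K$, so we apply Lemma~\ref{lem:classes} to them with $k_0=2K$.
The agents outside $Q\cup Z\cup H$ keep their slots, which are worth at least $T$.

Every agent now has value at least $\theta_i$; for the agents of $Q$, the bundle $W_i$ alone suffices.
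Hence each $i\in B$ has value at least $\max\{\theta_i,v_i(W_i)\}$.
This is at least $1$, by Lemma~\ref{lem:reserve}(iii) with $\tau=1$.
An agent outside $B$ has value at least $T\ge1$ if $d_i<2K$.
Otherwise she has value at least $\theta_i\ge2K/L\ge1$, since she is not in $D_{2K}$.

Finally, let $\tau\in[1,T]$.
If $\tau\le2K/L$, only agents of $B$ can be below $\tau$.
Rounding $\tau$ up to a power of two, which is still at most $2K/L$, shows that there are fewer than $2\tau$ of them.
If $\tau>2K/L$, then no scale $k\ge L\tau$ is crowded.
An agent below $\tau$ lies in $B$, has no slot, or lies in $H$.
The number of such agents is therefore at most $12K+K/8+32L\tau\le39L\tau$.
In both cases the count is at most $2L^2\tau$.
\end{proof}

Lemmas~\ref{lem:uncrowded} and~\ref{lem:crowded} together prove Theorem~\ref{thm:main}.

\section{Discussion}

For non-decreasing valuations that are subadditive across goods, the best MMS guarantee is exactly $\frac1n$ at rank one and $\Theta(k/n)$ at rank $k$, and one allocation attains all of these guarantees.
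The ranks cannot be assigned in advance.
In the instance of Theorem~\ref{thm:upper} with $k=1$, the same agent gets at most $\frac1n$ of her share whenever all agents get positive value.

Our constant $c$ is far too small to matter for populations of realistic size, and Theorem~\ref{thm:upper} does not exclude $c=1$.
Finding the best constant is open even for threshold valuations.
Our constructions also use the agents' MMS partitions, and it would be useful to know which of the guarantees can be reached with polynomially many value or demand queries.

\end{document}
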